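# A Short Regret Analysis for Non-Stationary Delayed Bandits with Intermediate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system may learn the value of a recommendation only after its users' preferences have changed. Vernade, György and Mann (2020) showed that an immediate intermediate signal makes learning possible nonetheless: their algorithm NSD-UCRL2 pays for the delay once, however often the environment switches. We give a simpler proof of their main theorem. Averaged over the *empirical* transition probabilities, the undelayed confidence widths of the rewards are at most twice the confidence radius of the transitions, and the correction for the delay telescopes. These two deterministic facts replace the martingale argument and the signal-by-signal analysis of the original proof. The algorithm is unchanged, the constants are explicit, and one term of the bound disappears. The same calculation gives a gap-dependent bound that does not involve the smallest transition probability.

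## 1. Introduction

A click is seen at once, while the purchase it leads to is seen much later. In a stationary stochastic bandit such a wait increases the regret only additively (Joulani et al., 2013). Changes in the environment can also be handled on their own, by estimating from a sliding window of recent observations (Garivier & Moulines, 2011; Gajane et al., 2018). The combination is harder, because the recent observations are the ones that have not yet arrived.

Building on the full-information model of Mann et al. (2019), Vernade et al. (2020) resolved this conflict for *non-stationary delayed (NSD) bandits with intermediate observations*. Each of $K$ actions immediately produces one of $S$ signals, according to a law that switches $\Gamma_T$ times in $T$ rounds. The signal produces a reward $D$ rounds later, according to a fixed law. Their main result (Theorem 2 of their paper) is that, with probability at least $1-2\delta$, the optimistic algorithm NSD-UCRL2 with window size $W$ has regret

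$$
O\left(W\Gamma_T+T\sqrt{\frac{KS\log\frac{KWT}{\delta}}{W}}+\Big(\sqrt S+1+\sqrt{\log\tfrac1\delta}\Big)\sqrt{T\log\tfrac{TS}{\delta}}+S(D+1)\right). \tag{1}
$$

Their proof, the only one we know of, follows the analysis of UCRL2 (Jaksch et al., 2010). It sums the errors in the transitions and in the rewards separately, and most of the work goes into the second sum. The learner does not choose its signals, so a martingale is used to pass from expected to realized signals. The visits to each signal are then counted, and the effect of the delay on these counts is estimated by a series.

In this paper, we show that the second sum needs no analysis of its own. If an action was played $n$ times in the window and signal $s$ has empirical frequency $\hat p(s)$ among these plays, then $s$ has occurred at least $n\hat p(s)$ times. Without delay, this already bounds the reward error by a multiple of the transition radius in every round. The delay adds the decrease, over the last $D$ rounds, of a monotone quantity with values in $[0,S]$, so it costs at most $SD$ in total. What remains is the usual analysis of a sliding-window bandit algorithm. We obtain (1) without its third term.

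Sections 2 and 3 recall the model and the algorithm. Section 4 contains the key inequality, the regret bounds and a comparison with the original argument. Sections 5 and 6 cover related work and conclusions, and the appendices complete the proofs.

## 2. Setting

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\Delta_S$ for the set of probability vectors on $[S]$. Inequalities between vectors are coordinatewise, and logarithms are natural.

**Learning scenario.** There are $K\ge2$ actions, $S\ge2$ signals and an integer delay $D\ge0$. The transition probabilities $p_t(a)\in\Delta_S$ and the mean rewards $\theta\in[0,1]^S$ are unknown and fixed in advance. Round $t\in[T]$ has three stages.

- The learner plays $A_t\in[K]$.
- It observes a signal $S_t$, whose law given everything generated so far is $p_t(A_t)$.
- A reward $R_t\in[0,1]$ is generated, whose mean given everything generated so far is $\theta_{S_t}$. The learner receives it at the end of round $t+D$.

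**Non-stationary transitions.** A *switch* is a round $\tau\ge2$ with $p_\tau\ne p_{\tau-1}$. There are $\Gamma_T<T$ switches.

**Expected return and dynamic regret.** Let $\rho_t(a)=p_t(a)^\top\theta$, and let $a_t^*$ maximize $\rho_t$. The regret of round $t$ and the dynamic regret are

$$
r_t=\rho_t(a_t^*)-\rho_t(A_t)\in[0,1],\qquad \mathcal R(T)=\sum_{t=1}^T r_t .
$$

## 3. Algorithm

We recall NSD-UCRL2 with the constants of Vernade et al. (2020). Its inputs are an integer $W\ge1$ and $\delta\in(0,1/2)$; for larger $\delta$ the guarantee (1) is vacuous. Put

$$
L=\log(KWT/\delta),\qquad C_{W,T,\delta}=2SL,\qquad C_{T,\delta}=2\log(2TS/\delta).
$$

In round $t$, the transitions are estimated from the window $J_t=\{u\ge1:t-W\le u<t\}$:

$$
N_t^W(a)=\max\Big\{1,\sum_{u\in J_t}\mathbb 1\{A_u=a\}\Big\},\qquad
\hat p_t(s|a)=\frac{\sum_{u\in J_t}\mathbb 1\{A_u=a,\,S_u=s\}}{N_t^W(a)} .
$$

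Their confidence radius is $\beta_t(a)=\sqrt{C_{W,T,\delta}/N_t^W(a)}$.

The rewards are estimated from all the feedback that has arrived. For every integer $t\le T$, including $t\le0$, let $N_t(s)=\max\{1,\sum_{1\le u<t}\mathbb 1\{S_u=s\}\}$. The estimates and their upper confidence bounds are

$$
\hat\theta_t(s)=\frac{\sum_{1\le u<t-D}R_u\mathbb 1\{S_u=s\}}{N_{t-D}(s)},\qquad
U_t(s)=\min\left\{1,\ \hat\theta_t(s)+\sqrt{\frac{C_{T,\delta}}{N_{t-D}(s)}}\right\}.
$$

The algorithm first plays every action once. Afterwards it plays an action maximizing

$$
\rho_t^+(a)=\max\big\{q^\top U_t:\ q\in\Delta_S,\ \|q-\hat p_t(a)\|_1\le\beta_t(a)\big\}.
$$

If $a$ does not occur in the window, then $\beta_t(a)>2$ and the maximum ranges over all of $\Delta_S$.

## 4. Analysis

### 4.1. Warm-up: A deterministic bound on the reward widths

Define

$$
w_t(s)=\min\left\{1,\ 2\sqrt{\frac{C_{T,\delta}}{N_t(s)}}\right\},\qquad \Phi_t=\sum_{s\in[S]}w_t(s).
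$$

Thus $w_{t-D}$ is the vector of reward confidence widths in round $t$, and $w_t$ is the same vector with the outstanding rewards counted as well. The counts never decrease, so $w_t$ and $\Phi_t$ are nonincreasing in $t$. Since $0\le\Phi_t\le S$,

$$
\sum_{t=1}^T(\Phi_{t-D}-\Phi_t)=\sum_{t=1-D}^{0}\Phi_t-\sum_{t=T-D+1}^{T}\Phi_t\le SD. \tag{2}
$$

The following inequality holds for every sequence of actions and signals.

**Proposition 1.** *If $\beta_t(a)<1$, then $\hat p_t(a)\in\Delta_S$ and*

$$
\hat p_t(a)^\top w_{t-D}\le2\beta_t(a)+\Phi_{t-D}-\Phi_t .
$$

*Proof.* Write $n=N_t^W(a)$ and $\hat p=\hat p_t(a)$. The hypothesis gives $W\ge n>C_{W,T,\delta}>S$. In particular $a$ occurs in the window, so $\hat p\in\Delta_S$. Also $2S\le KW$, so $SC_{T,\delta}\le C_{W,T,\delta}$.

Signal $s$ occurred $n\hat p(s)$ times among the plays of $a$ in the window, so $N_t(s)\ge n\hat p(s)$. By Cauchy–Schwarz,

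$$
\hat p^\top w_t\le2\sqrt{\frac{C_{T,\delta}}{n}}\sum_s\sqrt{\hat p(s)}\le2\sqrt{\frac{SC_{T,\delta}}{n}}\le2\beta_t(a).
$$

Finally, $\hat p^\top(w_{t-D}-w_t)\le\Phi_{t-D}-\Phi_t$, because $w_{t-D}\ge w_t$ and $\hat p(s)\le1$. ∎

### 4.2. Main Results for NSD Bandits

**Theorem 1.** *In any NSD problem with $\Gamma_T$ switches and delay $D$, with probability at least $1-2\delta$, NSD-UCRL2 satisfies*

$$
\mathcal R(T)\le W\Gamma_T+SD+12\sqrt{KSL\,\lceil T/W\rceil\,T}. \tag{3}
$$

*For $W\le T$ the last term is at most $17\,T\sqrt{KSL/W}$. If $\Gamma_T\ge1$ and $W=\big\lceil(T/\Gamma_T)^{2/3}(KS\log(KT/\delta))^{1/3}\big\rceil$, then with the same probability*

$$
\mathcal R(T)\le26\,T^{2/3}\big(\Gamma_TKS\log(KT/\delta)\big)^{1/3}+SD. \tag{4}
$$

The proof is in Appendix A. Optimism and Proposition 1 give $r_t\le3\beta_t(A_t)+\Phi_{t-D}-\Phi_t$ in all but $W\Gamma_T$ rounds, and we sum this inequality. Theorem 1 implies both bounds in Theorem 2 of Vernade et al. (2020). The case $\Gamma_T=0$ gives their stationary Theorem 1.

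**Remark 1** (Long windows). Bound (3) implies (1) whenever $W=O(T)$, and (1) is trivial if $W>T$ and $\Gamma_T\ge1$. When $\Gamma_T=0$, a restriction such as $W=O(T)$ is implicit in the original statement. Indeed, let $K=T$, $S=2$, $D=1$ and $\theta=(1,0)$, with one action always giving signal 1 and all others always giving signal 2. The initial plays then cost $T-1$, whereas (1) with $W=T^3$ and fixed $\delta$ would be $O(\sqrt{T\log T})$. Bound (3) is valid for every $W$.

The same proof gives a problem-dependent bound. Let $\Delta_{\min}$ be the smallest positive value of $\rho_t(a_t^*)-\rho_t(a)$ over all $t$ and $a$. (If there is none, the regret is zero.)

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-2\delta$,*

$$
\mathcal R(T)\le2W\Gamma_T+2SD+\frac{144\,KSL\,\lceil T/W\rceil}{\Delta_{\min}} .
$$

The proof, in Appendix B, only adds the observation that at most $\mathcal R(T)/\Delta_{\min}$ rounds contribute to the regret.

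### 4.3. Discussion

Several parts of our proof are those of Vernade et al. (2020): the confidence sets, the use of optimism, the charge of $W$ per switch, and the summation of the radii over intervals of length $W$. These ideas go back to Jaksch et al. (2010) and Garivier & Moulines (2011).

The difference lies in the reward error. The original proof weights $U_t-\theta$ by the true vector $p_t(A_t)$, which has no deterministic relation to the signal counts. It then needs three steps:

1. a martingale decomposition and the Hoeffding–Azuma inequality, with a further failure event, to replace $p_t(A_t)$ by the observed signal;
2. a second counting argument, over the visits to each signal, followed by Jensen's inequality;
3. an estimate of the difference between delayed and undelayed widths along these visits, using the series $\sum n^{-3/2}$ and treating the first visits separately.

We weight $U_t-\theta$ by $\hat p_t(A_t)$, and Proposition 1 and (2) replace all three steps. Once the confidence sets are valid, the argument is deterministic. It also needs no preliminary stationary theorem and no division into stationary segments.

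The bounds improve as a result. The third term of (1) is gone; with $W=T$ it exceeds the second term when $\log(1/\delta)$ is much larger than $KS$. The problem-dependent regret bound in Theorem 3 of Vernade et al. (2020) has a separate proof and contains a term of order at least $1/(p_{\min}\Delta_{\min})$, where $p_{\min}$ is the smallest positive transition probability of a suboptimal action. Theorem 2 has no such term. (Our factor $K$ is absent from their displayed regret bound, but present in the count of $\varepsilon$-bad actions from which they derive it. We do not reprove that count.)

Proposition 1 bounds $N_t(s)$ using only the recent plays of a single action. This loses nothing in order here, because the radius $\beta_t(a)$ already contains a factor $\sqrt S$. For an algorithm with a smaller radius it could be wasteful.

## 5. Other Related Work

Averaging confidence widths over empirical transitions is familiar in reinforcement learning, for instance in the bonuses of Azar et al. (2017) and the certificates of Dann et al. (2019). Splitting a delayed width into an undelayed width and a correction is already done by Vernade et al. (2020), and similarly by Howson et al. (2023) for episodic MDPs. Both sum the correction along the realized visits, whereas we sum it over all rounds and signals, so that it telescopes.

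Later work on intermediate observations studies other algorithms and compares them with the best fixed action. Esposito et al. (2023) obtain regret $\tilde O(\sqrt{(K+\min\{S,D\})T})$ when the rewards of the signals are stochastic. Baghi (2026) considers known, fixed transitions and drifting rewards. Neither result gives the dynamic regret bound (1) for NSD-UCRL2.

## 6. Conclusions

In NSD-UCRL2, the transition radius controls the reward error as well, up to a correction whose total is at most $SD$. This reduces the analysis to a single sum of sliding-window radii, which yields both the worst-case and the gap-dependent bound. The argument does not address the conjecture of Vernade et al. (2020) that the optimal regret grows as $\sqrt{(\Gamma_T+1)T}$ with an additive cost for the delay.

## References

Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

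Baghi, M. Pooling and drift in delayed bandits. arXiv:2609.01761, 2026.

Dann, C., Li, L., Wei, W., and Brunskill, E. Policy certificates: Towards accountable reinforcement learning. In *ICML*, 2019.

Esposito, E., Masoudian, S., Qiu, H., van der Hoeven, D., Cesa-Bianchi, N., and Seldin, Y. Delayed bandits: When do intermediate observations help? In *ICML*, 2023. arXiv:2305.19036.

Gajane, P., Ortner, R., and Auer, P. A sliding-window algorithm for Markov decision processes with arbitrarily changing rewards and transitions. arXiv:1805.10066, 2018.

Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. In *ALT*, pp. 174–188, 2011.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Howson, B., Pike-Burke, C., and Filippi, S. Optimism and delays in episodic reinforcement learning. In *AISTATS*, 2023. arXiv:2111.07615.

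Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600, 2010.

Joulani, P., György, A., and Szepesvári, Cs. Online learning under delayed feedback. In *ICML*, pp. 1453–1461, 2013.

Mann, T. A., Gowal, S., György, A., Hu, H., Jiang, R., Lakshminarayanan, B., and Srinivasan, P. Learning from delayed outcomes via proxies with applications to recommender systems. In *ICML*, pp. 4324–4332, 2019.

Vernade, C., György, A., and Mann, T. A. Non-stationary delayed bandits with intermediate observations. In *ICML*, pp. 9722–9732, 2020. arXiv:2006.02119.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Inequalities for the $L_1$ deviation of the empirical distribution. Technical Report HPL-2003-97R1, Hewlett-Packard Labs, 2003.

Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22(28):1–49, 2021.

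## A. Proof of Theorem 1

Call round $t$ *stable* if $p_u=p_t$ for all $u\in J_t$. Every unstable round lies in $\{\tau,\dots,\tau+W-1\}$ for some switch $\tau$, so at most $W\Gamma_T$ rounds are unstable.

**Step 1: Confidence sets.** With probability at least $1-2\delta$,

$$
|\hat\theta_t(s)-\theta_s|\le\sqrt{C_{T,\delta}/N_{t-D}(s)}\qquad\text{for all }t\in[T],\ s\in[S], \tag{5}
$$

$$
\|\hat p_t(a)-p_t(a)\|_1\le\beta_t(a)\qquad\text{for all stable }t\text{ and all }a\in[K]. \tag{6}
$$

This is the usual combination of Hoeffding's inequality and a union bound, written out in Appendix A.1. Assume (5) and (6) from now on. By (5), $0\le U_t-\theta\le w_{t-D}$.

**Step 2: Regret of one round.** We claim that in every stable round

$$
r_t\le3\beta_t(A_t)+\Phi_{t-D}-\Phi_t. \tag{7}
$$

Write $\beta,\hat p,p$ for $\beta_t(A_t),\hat p_t(A_t),p_t(A_t)$. If $\beta\ge1$, as in the initial rounds, (7) follows from $r_t\le1$. Otherwise $A_t$ maximizes $\rho_t^+$. Let $q$ attain the maximum that defines $\rho_t^+(A_t)$. By $\theta\le U_t$ and (6),

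$$
\rho_t(a_t^*)\le p_t(a_t^*)^\top U_t\le\rho_t^+(a_t^*)\le q^\top U_t .
$$

For $x,y\in\Delta_S$ and $v\in[0,1]^S$ we have $(x-y)^\top v\le\frac12\|x-y\|_1$. Hence

$$
r_t\le(q-\hat p)^\top U_t+\hat p^\top(U_t-\theta)+(\hat p-p)^\top\theta\le\frac\beta2+\hat p^\top w_{t-D}+\frac\beta2,
$$

and Proposition 1 gives (7).

**Step 3: Summation.** Let $I=\{t\in[T]:r_t>0\}$. Cut $[T]$ into $\lceil T/W\rceil$ intervals of length at most $W$, and group the rounds of $I$ by interval and by action played. This gives $G=K\lceil T/W\rceil$ groups, of sizes $m_1,\dots,m_G\ge0$.

If $t$ is the $j$-th round of its group, the previous $j-1$ rounds of the group lie in $J_t$. Thus $N_t^W(A_t)\ge\max\{1,j-1\}\ge j/2$. Using $\sum_{j\le m}j^{-1/2}\le2\sqrt m$ and Cauchy–Schwarz,

$$
\sum_{t\in I}\beta_t(A_t)\le\sum_{i=1}^G\sum_{j=1}^{m_i}\sqrt{\frac{4SL}{j}}\le4\sqrt{SL}\sum_{i=1}^G\sqrt{m_i}\le4\sqrt{SLG\,|I|}.
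$$

Apply (7) in the stable rounds of $I$ and $r_t\le1$ in the unstable ones. The differences $\Phi_{t-D}-\Phi_t$ are nonnegative, so (2) bounds their sum over any set of rounds. Therefore

$$
\mathcal R(T)\le W\Gamma_T+SD+12\sqrt{SLG\,|I|}. \tag{8}
$$

Since $|I|\le T$, this proves (3).

**Choice of the window.** For $W\le T$, use $\lceil T/W\rceil\le2T/W$ and $12\sqrt2<17$.

For (4), let $\ell=\log(KT/\delta)$ and $W_0=(T/\Gamma_T)^{2/3}(KS\ell)^{1/3}\ge1$, so that $W_0\le W\le2W_0$. The claim is $\mathcal R(T)\le26W_0\Gamma_T+SD$, which is trivial if $W>T$. If $W\le T$, then $L\le2\ell$, so the last term of (3) is at most $24T\sqrt{KS\ell/W_0}=24W_0\Gamma_T$. The first term is at most $2W_0\Gamma_T$. ∎

### A.1. Bounding the probability of failure: proof of (5) and (6)

Both inequalities are trivial for an estimate with no samples, because the radius then exceeds 1. For the other estimates we use Lemma 1 below.

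For (5), fix $t$ and $s$, and let $\mathcal G_u$ be the full history up to and including $S_u$. Take $\xi_u=\mathbb 1\{S_u=s,\ u<t-D\}$, $m=T$ and $c=C_{T,\delta}$, first with $X_u=R_u$ and then with $X_u=1-R_u$. By a union bound over $t$ and $s$, (5) fails with probability at most

$$
2ST^2e^{-2C_{T,\delta}}=2ST^2\Big(\frac{\delta}{2TS}\Big)^4\le\delta .
$$

For (6) we use, as do Weissman et al. (2003), the identity $\|x-y\|_1=2\max_{B\subseteq[S]}\sum_{s\in B}(x(s)-y(s))$ for $x,y\in\Delta_S$. Fix a stable $t$, an action $a$ and a set $B$, and let $\mathcal G_u$ be the full history up to and including $A_u$. Take $\xi_u=\mathbb 1\{A_u=a,\ u\in J_t\}$, $X_u=\mathbb 1\{S_u\in B\}$, $m=W$ and $c=C_{W,T,\delta}/4$. By stability, the lemma applies with $\mu=\sum_{s\in B}p_t(s|a)$. So (6) fails with probability at most

$$
2^SKWT\,e^{-SL}=KWT\Big(\frac{2\delta}{KWT}\Big)^S\le\frac{4\delta^2}{KWT}\le\delta,
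$$

where we used $K,S\ge2$ and $\delta<1/2$. ∎

### A.2. Auxiliary technical result

For completeness, we include the standard form of Hoeffding's inequality for a random number of samples.

**Lemma 1.** *Let $(\mathcal G_u)_{u\le T+1}$ be a filtration. For $u\in[T]$, let $\xi_u\in\{0,1\}$ be $\mathcal G_u$-measurable and let $X_u\in[0,1]$ be $\mathcal G_{u+1}$-measurable. Suppose that, for a constant $\mu$ and an integer $m$, we have $\mathbb E[X_u\mid\mathcal G_u]=\mu$ on $\{\xi_u=1\}$ and $n:=\sum_u\xi_u\le m$. Then $Z=\sum_u\xi_u(X_u-\mu)$ satisfies $\mathbb P(Z>\sqrt{cn})\le me^{-2c}$ for every $c>0$.*

*Proof.* Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and $\lambda\in\mathbb R$. Applying it conditionally, one round at a time, gives $\mathbb E\,e^{\lambda Z-\lambda^2n/8}\le1$. For $k\in[m]$, Markov's inequality with $\lambda=4\sqrt{c/k}$ yields $\mathbb P(n=k,\ Z>\sqrt{ck})\le e^{-2c}$. Sum over $k$, noting that $Z=0$ when $n=0$. ∎

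## B. Proof of Theorem 2

We use the standard self-bounding argument (see, e.g., Zimmert & Seldin, 2021). Every round of $I$ costs at least $\Delta_{\min}$, so $|I|\le\mathcal R(T)/\Delta_{\min}$. By the inequality of arithmetic and geometric means,

$$
12\sqrt{SLG\,|I|}\le\sqrt{\mathcal R(T)\cdot\frac{144\,SLG}{\Delta_{\min}}}\le\frac{\mathcal R(T)}2+\frac{72\,SLG}{\Delta_{\min}} .
$$

Substituting this into (8) and rearranging, with $G=K\lceil T/W\rceil$, proves the theorem. ∎
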